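# The minimax risk of predicting a Gaussian linear system without a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the next output of an unknown stationary Gaussian linear system can be predicted from one trajectory of length $n$. For a fixed regular system with state dimension $d$, the excess logarithmic loss over the Kalman predictor is of order $d/n$. We show that no predictor attains this rate uniformly, and we determine the minimax risk over all scalar-output systems up to absolute constants. It is $(d^2+d\log n)/n$ for $d\ge2$ and $(\log\log n)/n$ for $d=1$. For autoregressions of order $d$ it is $d^2/n$. The results assume no stability margin, no forgetting rate for the filter and no bound on the signal-to-noise ratio.

## 1 Introduction

We observe the scalar outputs $y_1,\dots,y_n$ of a stationary system

$$
\mathbf x_{t+1}=A\mathbf x_t+\boldsymbol\xi_t,\qquad y_t=\mathbf c^\top\mathbf x_t+\zeta_t,\qquad \mathbf x_t\in\mathbb R^d, \tag{1}
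$$

and wish to predict $y_{n+1}$. The pairs $(\boldsymbol\xi_t,\zeta_t)$ are i.i.d. centered Gaussian with arbitrary joint covariance, and $A$ has spectral radius less than one. If the system is known, the Kalman filter gives the optimal predictive distribution. Otherwise the predictor must be learned from the trajectory to which it is applied.

Guarantees for such learned predictors usually depend on how quickly the system or its filter forgets the past. These rates can be arbitrarily slow, and the parameters can be arbitrarily hard to identify. Prediction may nevertheless remain possible. For finite-state models, the optimal prediction risk without mixing assumptions is known (Han et al., 2021, 2024). To our knowledge, the corresponding problem for (1) has been open even for $d=1$.

We solve this problem for every $d$ up to a constant multiple of $n$. The main tool is a growth bound for the sample Gram determinant that holds for every nondegenerate stationary Gaussian process. Three families of examples supply matching lower bounds.

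## 2 Problem formulation and related work

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. We write $B$ for the backshift. Integrals over the unit circle use normalized arc length.

By spectral factorization, the nonzero outputs of (1) are exactly the stationary solutions of

$$
a(B)y_t=b(B)\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }\mathcal N(0,\sigma^2),\quad\sigma>0. \tag{2}
$$

Here $a,b$ are real polynomials of degree at most $d$ with $a(0)=b(0)=1$. The polynomial $a$ has no zeros in $|z|\le1$, and $b$ has none in $|z|<1$. We denote this class by $\mathcal L_d$, and the subclass of autoregressions ($b=1$) by $\mathcal A_d$.

Let $\mathcal N(\mu_n,\sigma_n^2)$ be the conditional law of $y_{n+1}$ given $y_{1:n}$ under the true process. A predictor is a conditional density $q(\cdot\mid y_{1:n})$. Its risk, and the minimax risk over a class $\mathcal C$, are

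$$
\operatorname{Risk}(q)=\mathbb E\,\mathrm{KL}\big(\mathcal N(\mu_n,\sigma_n^2)\,\|\,q\big)
=\mathbb E[-\log q(y_{n+1}\mid y_{1:n})]-\tfrac12\log(2\pi e\sigma_n^2),
$$

$$
R_n(\mathcal C)=\inf_q\sup_{\mathcal C}\operatorname{Risk}(q).
$$

We first consider a known system. Although $1/b$ may have infinite memory, a finite filter from a small dictionary is almost as good.

**Result 1.** *For $T\ge d$ there is a set $\mathcal G_T$ of real polynomials of degree at most $T$ with constant term one, satisfying $\log|\mathcal G_T|\le Cd\log(eT/d)$, such that every process (2) has some $g\in\mathcal G_T$ with*

$$
\operatorname{Var}\big(a(B)g(B)y_t\big)\le\sigma^2e^{Cd^2/T}. \tag{3}
$$

*In particular, for $n\ge2d$,*

$$
\sigma^2\le\sigma_n^2\le\sigma^2e^{Cd^2/n}. \tag{4}
$$

*Proof.* For every $m\ge1$ there is a real polynomial $H_m$ of degree at most $m$ such that

$$
H_m(0)=1,\qquad H_m(1)=0,\qquad \max_{|z|\le1}|H_m(z)|\le e^{C/m}. \tag{5}
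$$

A construction is given in Appendix A. By Bernstein's inequality, the polynomial $S_m(z)=H_m(z)/(1-z)$ is bounded by $me^{C/m}$ on the unit disk.

Let $m=\lfloor T/d\rfloor$ and write $b(z)=\prod_{j=1}^d(1-u_jz)$ with $|u_j|\le1$. Obtain $v_j$ by rounding the real and imaginary parts of $u_j$ toward zero to multiples of $m^{-2}$. Rounding preserves conjugate pairs, so $g(z)=\prod_jS_m(v_jz)$ is real. There are at most $(2m^2+1)^{2d}$ such polynomials. On the unit circle,

$$
|S_m(v_jz)(1-u_jz)|\le|H_m(v_jz)|+|u_j-v_j|\,|S_m(v_jz)|\le e^{C/m}(1+2/m).
$$

The variance in (3) equals $\sigma^2\int|gb|^2$, which proves (3). Taking $T=n-d$ gives the upper bound in (4). The lower bound holds because $\varepsilon_{n+1}$ is independent of the past. ∎

**Remarks:** The polynomial (5) goes back to Halász (1983). Kós (2008) used products of such polynomials to prove inequalities for exponential sums. Only $b$ is discretized in Result 1. An arbitrarily small error in $a$ can leave an arbitrarily large residual, so $a$ needs a different treatment.

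**Example 1.** A first-order autoregression observed in white noise belongs to $\mathcal L_1$. Its steady-state Kalman predictor is an exponential smoother. The model has three parameters, which suggests a risk of order $1/n$. However, a trajectory of length $n$ leaves about $\log n$ essentially different time constants to choose from. We will see that this choice has an unavoidable cost.

The rate $d/n$ for a fixed system goes back to the final prediction error of Akaike (1970). For fixed autoregressions with unit roots, the least-squares prediction error contains terms quadratic in the root multiplicities (Wei, 1987; Ing et al., 2010). These are pointwise asymptotic results for a particular predictor.

Hazan et al. (2018) removed the dependence on the spectral radius in online prediction and raised the question of competing directly with the Kalman filter under Gaussian noise. Tsiamis and Pappas (2020) and Ghai et al. (2020) obtained polylogarithmic cumulative regret, with constants that depend on the forgetting rate of the filter. Rashidinejad et al. (2020) allow slow forgetting when the filter has real eigenvalues. These works cover vector outputs and nonstationary starts, but their bounds are not uniform over $\mathcal L_d$. Ostrovskii (2024) treats the related problem of denoising a deterministic solution of an unknown recurrence.

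The closest minimax results concern stationary Markov chains without a spectral gap. With two states the risk is of order $(\log\log n)/n$ (Falahatgar et al., 2016). With $3\le k\lesssim\sqrt n$ states it is of order $k^2\log(n/k^2)/n$ (Han et al., 2021). Han et al. (2024) extend the method to hidden Markov models. That method bounds prediction risk by compression redundancy, which is infinite for $\mathcal L_d$ because noise levels and amplitudes are unbounded.

Our aim is to determine the order of $R_n(\mathcal L_d)$ and $R_n(\mathcal A_d)$ jointly in $n$ and $d$.

## 3 Prediction risk when the system is unknown

**Result 2.** *There is an absolute constant $C_0$ such that, for all $d\ge1$ and $n\ge C_0d$,*

$$
\boxed{\;R_n(\mathcal L_d)\asymp
\begin{cases}\dfrac{\log\log n}{n},&d=1,\\[2mm]
\dfrac{d^2+d\log n}{n},&d\ge2,\end{cases}
\qquad\quad R_n(\mathcal A_d)\asymp\frac{d^2}{n}.\;} \tag{6}
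$$

**Remarks:** First, the risk is quadratic in $d$, although (2) has only $2d+1$ parameters. In the stated range, uniformly consistent prediction is possible exactly when $d=o(\sqrt n)$.

Second, the logarithmic terms do not occur for autoregressions. They are the cost of locating weak spectral features in noise. A first-order system can hide a time scale, and a second-order system can hide a frequency.

The lower bounds are proved in Section 4. The upper bounds follow from the next inequality, which needs no parametric model. We call a process *nondegenerate* if all its finite-dimensional covariance matrices are nonsingular.

**Result 3.** *Let $n\ge80d$ and $T=\lfloor n/4\rfloor$. Let $\mathcal G$ be a finite set of real polynomials of degree at most $T$ with constant term one. Let $\pi(g)$ be probability weights on $\mathcal G$, which may depend on $y_{1:3T}$. There is a predictor $q$ such that*

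$$
\operatorname{Risk}(q)\le\frac12\log\frac{\operatorname{Var}(a(B)g(B)y_t)}{\sigma_n^2}
+\frac{Cd^2+\mathbb E\log(1/\pi(g))}{T} \tag{7}
$$

*for every nondegenerate centered stationary Gaussian process, every $g\in\mathcal G$, and every real polynomial $a$ of degree at most $d$ with $a(0)=1$.*

Without mixing, a sample Gram matrix need not resemble its expectation. The following lemma, proved in Appendix B, compares it with the Gram matrix of a longer sample instead.

**Lemma 1.** *Let $W$ be a nondegenerate centered stationary Gaussian process. Put $\mathbf w_t=(W_{t-1},\dots,W_{t-d})^\top$ and $G(T)=\sum_{t=1}^T\mathbf w_t\mathbf w_t^\top$. For $T\ge d$, the variable $\log\det G(T)$ is integrable and*

$$
\mathbb E\log\frac{\det G(2T)}{\det G(T)}\le Cd^2 .
$$

*Proof of Result 3.* We construct a density for a block of observations and then convert it to a one-step predictor. As in Liang and Barron (2004), conditioning on earlier data deals with the unbounded parameter space.

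*Step 1: the block density.* Fix $g$ and let $W_t=g(B)y_t$, which is again nondegenerate. Let $I_1=\{2T+1,\dots,3T\}$ and $I_2=\{3T+1,\dots,4T\}$. For $i=1,2$ define $G_i=\sum_{t\in I_i}\mathbf w_t\mathbf w_t^\top$ and

$$
\ell_i(\beta,s)=\frac T2(\log2\pi+s)+\frac{e^{-s}}2\sum_{t\in I_i}(W_t-\beta^\top\mathbf w_t)^2 .
$$

Let $(\beta_i,s_i)$ minimize $\ell_i$. The residual sum of squares $Te^{s_i}$ is a ratio of Gram determinants of orders $d+1$ and $d$. By Lemma 1, the minimizer therefore exists almost surely and $s_i$ is integrable. With $\psi(x)=x+e^{-x}-1$ and $\|v\|_G^2=v^\top Gv$,

$$
\ell_i(\beta,s)-\ell_i(\beta_i,s_i)=\frac T2\psi(s-s_i)+\frac{e^{-s}}2\|\beta-\beta_i\|_{G_i}^2. \tag{8}
$$

Put $L=\sum_{i=1}^2\log\{\det(G_1+G_2)/\det G_i\}$. Then

$$
\mathbb EL\le Cd^2,\qquad G_1\preceq e^LG_2. \tag{9}
$$

The first claim follows from Lemma 1 and stationarity. The second holds because all eigenvalues of $G_2^{-1}(G_1+G_2)$ are at least one, and their product is at most $e^L$.

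Define a prior from the first block as follows. Draw $j\in\mathbb Z$ with probability proportional to $(1+|j|)^{-2}$, and independently draw $\lambda\in\{1,2,\dots\}$ with probability $1/\{\lambda(\lambda+1)\}$. Then set

$$
s=s_1+j/\sqrt T,\qquad \beta\sim\mathcal N(\beta_1,\lambda e^sG_1^{-1}).
$$

Let $Q_g$ be the prior mean of $e^{-\ell_2(\beta,s)}$. Given $y_{1:3T}$, the map from $y_{I_2}$ to $W_{I_2}$ has Jacobian one. Hence $Q_g$ is a conditional density for $y_{I_2}$.

*Step 2: a pathwise bound.* For fixed $\lambda$ and a fixed grid point $s'$, Gaussian integration over $\beta$ gives the negative log density

$$
\min_\beta\Big\{\ell_2(\beta,s')+\frac{e^{-s'}}{2\lambda}\|\beta-\beta_1\|_{G_1}^2\Big\}
+\frac12\log\det(I+\lambda G_1^{-1}G_2).
$$

The last term is at most $(d\log\lambda+L)/2$.

Now take any $(\beta,s)$. Up to an additive constant, $\ell_2(\beta,\cdot)$ equals $\frac T2\psi(\cdot-s_\beta)$ for some $s_\beta$. Let $s'$ be the first grid point reached from $s$ in the direction of $s_\beta$. Either $s'$ lies between $s$ and $s_\beta$, or $|s'-s_\beta|\le T^{-1/2}$. In both cases $\ell_2(\beta,s')\le\ell_2(\beta,s)+1$. Put $X=e^{-s}\|\beta-\beta_1\|^2_{G_1}$ and retain only the mixture component with this $s'$ and $\lambda=\lfloor X\rfloor+1$. We obtain

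$$
-\log Q_g\le\ell_2(\beta,s)+\frac L2+C+2\log\big(1+\sqrt T|s-s_1|\big)+\Big(\frac d2+2\Big)\log(1+X). \tag{10}
$$

*Step 3: two comparisons.* Define $(\beta_*,s_*)$ by $a(B)W_t=W_t-\beta_*^\top\mathbf w_t$ and $e^{s_*}=\operatorname{Var}(a(B)W_t)$. Let

$$
\Delta_i=\ell_i(\beta_*,s_*)-\ell_i(\beta_i,s_i)\ge0 .
$$

These two variables are integrable, and by stationarity they have the same law. From (8) and the inequalities $\psi(x)\ge x^2/(2+|x|)$ and $\psi(x)\ge x-1$,

$$
e^{-s_*}\|\beta_*-\beta_i\|_{G_i}^2\le2\Delta_i,\qquad
\sqrt T|s_*-s_i|\le2+2\Delta_i,\qquad s_*-s_i\le1+\frac{2\Delta_i}T .
$$

Set $\kappa=d/2+4$, so that $T\ge4\kappa$. Applying (10) at $(\beta_*,s_*)$ gives

$$
-\log Q_g\le\ell_2(\beta_*,s_*)+L/2+Cd+\kappa\log(1+\Delta_1). \tag{11}
$$

We can also apply (10) at $(\beta_2,s_2)$. There $\ell_2$ is smaller by $\Delta_2$, and (9) gives $X\le4e^{1+2\Delta_2/T}(\Delta_1+e^L\Delta_2)$. Hence (11), with a larger $C$, also holds after adding

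$$
\kappa L+\kappa\log(1+\Delta_2)-\Delta_2/2
$$

to its right side.

Average the two bounds with weights $1-1/\kappa$ and $1/\kappa$, and take expectations. Since $\Delta_1$ and $\Delta_2$ have the same law,

$$
\mathbb E[-\log Q_g]\le\mathbb E\ell_2(\beta_*,s_*)+\tfrac32\mathbb EL+Cd
+\mathbb E\Big[(\kappa+1)\log(1+\Delta_2)-\frac{\Delta_2}{2\kappa}\Big].
$$

The bracket is at most $(\kappa+1)\log\{2\kappa(\kappa+1)\}$ for every value of $\Delta_2$. Thus

$$
\mathbb E[-\log Q_g]\le\frac T2\log\big(2\pi e\operatorname{Var}(a(B)g(B)y_t)\big)+Cd^2. \tag{12}
$$

*Step 4: one-step prediction.* We use the averaging argument of Yang and Barron (1999), in the stationary form of Han et al. (2021). Factor $Q=\sum_g\pi(g)Q_g$ into one-step conditionals $q_t(y_t\mid y_{1:t-1})$, $t\in I_2$. Define

$$
q(\cdot\mid y_{1:n})=\frac1T\sum_{t\in I_2}q_t(\cdot\mid y_{n-t+2:n}).
$$

Jensen's inequality and stationarity give $\mathbb E[-\log q]\le T^{-1}\mathbb E[-\log Q]$. Since $Q\ge\pi(g)Q_g$, inequality (12) proves (7). ∎

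*Proof of the upper bounds in Result 2.* For $\mathcal A_d$, apply Result 3 with $\mathcal G=\{1\}$. For $\mathcal L_d$ with $d\ge2$, use uniform weights on $\mathcal G_T$ together with (3) and $\sigma_n\ge\sigma$. For $\mathcal L_1$, Appendix C constructs data-dependent weights that reduce the last numerator in (7) to $C\log\log n$. ∎

## 4 Least favorable examples

For any prior on a parameter $\theta$, the minimax risk is at least the Bayes risk, which equals the conditional mutual information $I(\theta;y_{n+1}\mid y_{1:n})$.

### 4.1 Clustered resonances

Let $d\ge2$ and $k=\lfloor d/2\rfloor$. We show that

$$
R_n(\mathcal L_d)\ge R_n(\mathcal A_d)\ge\frac{k^2}{2n}. \tag{13}
$$

Fix distinct $\omega_1,\dots,\omega_k\in(0,\pi)$. For $0<\eta<1$ and $\theta\in\mathbb R^k$, put $r=\sqrt{1-\eta^2}$ and consider the stable autoregression with $\sigma=1$ and

$$
a_{\eta,\theta}(z)=\prod_{j=1}^k\big(1-2r\cos(\omega_j+\eta\theta_j)z+r^2z^2\big).
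$$

Give $\theta$ the prior $\mathcal N(0,\tau I)$. Change variables to

$$
U=\eta\,y_{1:2k},\qquad e_t=a_{\eta,0}(B)y_t
=\varepsilon_t+\frac{a_{\eta,0}-a_{\eta,\theta}}{\eta}(B)\,(\eta y_t),\quad 2k<t\le n+1.
$$

This map is triangular, invertible and independent of $\theta$, so it preserves the Bayes risk.

Let $\eta\to0$ with $\theta$ fixed. For small $\eta$, write $1/a_{\eta,\theta}(z)=\sum_{j=1}^{2k}\gamma_j/(1-\lambda_jz)$. Here $|\lambda_j|=r$, the $\lambda_j$ have distinct limits, and the $\gamma_j$ have nonzero limits that do not depend on $\theta$. The autocovariance of $\eta y$ at lag $s\ge0$ is

$$
\eta^2\sum_{j,l}\frac{\gamma_j\bar\gamma_l\lambda_j^s}{1-\lambda_j\bar\lambda_l}.
$$

Only the diagonal terms survive in the limit. Also $\operatorname{Cov}(\eta y_t,\varepsilon_s)\to0$. Thus $\eta y$ converges to a sum of $k$ independent stationary Gaussian sinusoids, independent of $\varepsilon$. Its first $2k$ values are nondegenerate and determine all the others. Moreover,

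$$
\frac{a_{\eta,0}-a_{\eta,\theta}}{\eta}(z)\longrightarrow
-\sum_j2\theta_j\sin(\omega_j)\,z\prod_{l\ne j}(1-2z\cos\omega_l+z^2).
$$

The $j$th filter in this sum removes every sinusoid except the $j$th. The limiting model is therefore

$$
e_t=\theta^\top\mathbf f_t+\varepsilon_t,\qquad f_{t,j}=A_j\cos(\omega_jt+\phi_j), \tag{14}
$$

where the amplitudes $A_j>0$ and the independent uniform phases $\phi_j$ are functions of $U$, and $U$ is independent of $\theta$.

The Bayes risk of (14) is a lower bound on $R_n(\mathcal A_d)$. Indeed, for each $\theta$ the covariance of $(U,e)$ has a nonsingular limit, so the densities converge pointwise. By Scheffé's lemma, the mixture densities and their marginals converge in $L^1$, and hence almost everywhere along a subsequence. The Bayes risk is an integral of the nonnegative function $p\log(p/\bar p)-p+\bar p$, where $p$ and $\bar p$ are the true and mixture predictive densities. Fatou's lemma now applies.

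In (14) the Bayes risk equals

$$
\frac12\mathbb E\log\Big(1+\mathbf f_{n+1}^\top\Big(\tau^{-1}I+\sum_{t=2k+1}^n\mathbf f_t\mathbf f_t^\top\Big)^{-1}\mathbf f_{n+1}\Big).
$$

As $\tau\to\infty$, the quadratic form increases to the Cramér–Rao correction for prediction with learned mean parameters (cf. Wågberg et al., 2017). This limit is

$$
\Lambda(V)=\sup_{0\ne f\in V}\frac{f(n+1)^2}{\sum_{t=2k+1}^nf(t)^2},
\qquad V=\operatorname{span}\{\cos(\omega_jt+\phi_j):j\le k\}.
$$

Now take $\omega_j=j\epsilon$ and let $\epsilon\to0$. The matrix $[j^l\cos(\phi_j+l\pi/2)]_{0\le l<k,\,1\le j\le k}$ is almost surely invertible. To see this, note that its determinant is a trigonometric polynomial in which the coefficient of $\prod_je^{i\phi_j}$ is a nonzero multiple of a Vandermonde determinant. For each $l<k$, some combination $F_l(x)$ of the functions $\cos(jx+\phi_j)$ therefore equals $x^l+O(x^k)$, and $\epsilon^{-l}F_l(\epsilon t)\to t^l$. Hence $\liminf\Lambda(V)\ge\Lambda(\mathcal P)$, where $\mathcal P$ is the space of polynomials of degree less than $k$.

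Put $m=n-2k$. The number $1+\Lambda(\mathcal P)$ is the ratio of the Gram determinants of $\mathcal P$ on $m+1$ and on $m$ consecutive integers. On $m$ consecutive integers, the monic orthogonal polynomial of degree $j$ has squared norm $c_j\prod_{i=-j}^j(m+i)$, with $c_j$ independent of $m$ (Szegő, 1975, §2.8). A second use of Fatou's lemma gives

$$
R_n(\mathcal A_d)\ge\frac12\sum_{j=0}^{k-1}\log\frac{m+1+j}{m-j}
\ge\frac12\sum_{j=0}^{k-1}\frac{2j+1}{n}=\frac{k^2}{2n}.
$$

### 4.2 Weak signals in white noise

The logarithmic terms arise from alternatives that cannot be identified from $n$ observations but can be identified from a constant multiple of $n$.

**Lemma 2.** *Consider $M\ge2$ processes in $\mathcal L_d$ with autocovariances $\mathbf 1\{t=0\}+\gamma_j(t)$, where each $\gamma_j$ has a spectral density between $0$ and $1$. Suppose that for some $\vartheta\in(0,1]$ and all $j\ne l$,*

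$$
\sum_t\gamma_j(t)^2\le\frac{\log M}n,\qquad
\sum_{|t|\le n}(\gamma_j(t)-\gamma_l(t))^2\ge\vartheta\frac{\log M}n .
$$

*Let $D$ be the largest value of $\frac12\log(\sigma_n^2/\sigma^2)$ among these processes. Under the uniform prior, the Bayes risk is at least $c\vartheta(\log M)/n-D$.*

*Proof.* Let $J$ be the random index. The divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$ is at most $\|\Sigma-I\|_F^2/4$ when $\Sigma\succeq I$. Hence $I(J;y_{1:n})\le\frac14\log M$.

Let $p_j$ and $\Sigma_j$ be the density and covariance of $N=\lceil512n/\vartheta\rceil$ observations. Put $\bar\Sigma=(\Sigma_j+\Sigma_l)/2\preceq2I$ and $E=\frac12\bar\Sigma^{-1/2}(\Sigma_j-\Sigma_l)\bar\Sigma^{-1/2}$. Each lag $|t|\le n$ occurs at least $N/2$ times in these matrices. For $j\ne l$ we thus have

$$
\int\sqrt{p_jp_l}=\det(I-E^2)^{1/4}\le e^{-\|\Sigma_j-\Sigma_l\|_F^2/64}\le M^{-4}.
$$

As in Haussler and Opper (1997), small affinities imply large information. Using $\sum_lp_l/p_j\le(\sum_l\sqrt{p_l/p_j})^2$ and Jensen's inequality,

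$$
I(J;y_{1:N})\ge\log M-2\log(1+M^{-3})\ge\tfrac12\log M .
$$

The Bayes risks $r_t=I(J;y_{t+1}\mid y_{1:t})$ therefore satisfy $\sum_{t=n}^{N-1}r_t\ge\frac14\log M$.

The mixture process is stationary, so its conditional entropy $h(y_{t+1}\mid y_{1:t})$ is nonincreasing in $t$. Together with $\sigma_t\ge\sigma$, this gives $r_t\le r_n+D$ for $t\ge n$. Hence $r_n\ge(\log M)/(4N)-D$. ∎

Taking $\gamma_1=0$ and $\gamma_2(t)=\sqrt{(\log2)/n}\,\mathbf 1\{t=0\}$ gives $D=0$ and $R_n(\mathcal A_1)\ge c/n$. With (13), this completes the lower bound for autoregressions. In the next two examples $n$ exceeds a sufficiently large absolute constant.

**Example 1 (cont'd).** Let $T_1<\dots<T_M$ be the powers of $64$ in $[n^{1/4},n^{1/2}]$, so that $M\asymp\log n$. Set

$$
\gamma_j(t)=\delta T_j^{-1/2}e^{-|t|/T_j},\qquad\delta^2=\frac{\log M}{2n}.
$$

The resulting processes belong to $\mathcal L_1$. The spectral density of $\gamma_j$ is nonnegative and at most $3\delta\sqrt{T_j}\le1$, and $\sum_t\gamma_j(t)^2\le2\delta^2$. For $l>j$ and $|t|\le T_j$,

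$$
\gamma_j(t)-\gamma_l(t)\ge\delta T_j^{-1/2}(e^{-1}-1/8)\ge\delta T_j^{-1/2}/5 .
$$

Lemma 2 applies with $\vartheta=1/25$, and $D\le C/n$ by (4). Hence $R_n(\mathcal L_1)\ge c(\log\log n)/n$.

**Example 2 (Unknown frequencies).** Let $2\le d\le\log n$ and $k=\lfloor d/2\rfloor$. Put $K=\lfloor n^{1/4}\rfloor$ and $\rho=e^{-1/\sqrt n}$. For $\omega\in\Omega=\{\pi j/K:1\le j<K\}$ define $\varphi_\omega(t)=\rho^{|t|}\cos\omega t$. This is the autocovariance of one coordinate of a damped planar rotation driven by isotropic noise. In $\ell^2(\mathbb Z)$,

$$
\langle\varphi_\omega,\varphi_{\omega'}\rangle=\tfrac12\{P(\omega-\omega')+P(\omega+\omega')\},
\qquad P(x)=\frac{1-\rho^4}{|1-\rho^2e^{ix}|^2}.
$$

We have $P(0)=\sqrt n+O(1)$, and $P(x)\le C$ when $x$ is at distance at least $\pi/K$ from $2\pi\mathbb Z$. The Gram matrix of the $\varphi_\omega$ therefore has all its eigenvalues in $[\sqrt n/4,\sqrt n]$.

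A $k$-subset of $\Omega$ shares more than $k/2$ elements with at most $2^kK^{k/2}$ such subsets. Greedy selection thus gives $M\ge\binom{K-1}{k}2^{-k}K^{-k/2}$ subsets whose pairwise symmetric differences have size at least $k$. In particular, $ck\log n\le\log M\le k\log n$. For each selected subset $S$ put

$$
\gamma_S=\delta\sum_{\omega\in S}\varphi_\omega,\qquad\delta^2=\frac{\log M}{kn^{3/2}}.
$$

The resulting processes belong to $\mathcal L_d$. The spectral density of $\gamma_S$ is nonnegative and at most $3\delta k\sqrt n\le1$. The eigenvalue bounds give squared norms at most $(\log M)/n$ and squared distances at least $(\log M)/(4n)$. Lags $|t|>n$ contribute $O(e^{-\sqrt n})$, so Lemma 2 applies with $\vartheta=1/8$. By (4),

$$
R_n(\mathcal L_d)\ge(c\,d\log n-Cd^2)/n.
$$

A fixed convex combination of this bound and (13) gives $R_n(\mathcal L_d)\ge c(d^2+d\log n)/n$. For $d>\log n$, inequality (13) alone suffices. This completes the proof of Result 2. ∎

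### 4.3 Squared error

The lower bounds for $\mathcal L_d$ also hold for the normalized excess mean square error $\mathbb E(\hat y-\mu_n)^2/\sigma_n^2$ of any point predictor $\hat y$. Indeed, when $1\le\sigma_n^2\le2$, the predictor $q=\mathcal N(\hat y,1)$ satisfies

$$
\operatorname{Risk}(q)\le\mathbb E(\hat y-\mu_n)^2/\sigma_n^2+(\sigma_n^2-1)^2/4.
$$

In Section 4.1 we have $\sigma_n=1$. In Examples 1 and 2 we have $0\le\sigma_n^2-1\le\gamma(0)=o(n^{-1/2})$, so the last term is negligible.

Conversely, let $\hat y$ be a median of $q$. Pinsker's inequality, applied to $(-\infty,\hat y]$, gives

$$
\mathbb E\min\{1,(\hat y-\mu_n)^2/\sigma_n^2\}\le C\operatorname{Risk}(q).
$$

The upper bounds in (6) therefore hold for this truncated squared error.

## 5 Discussion

An unknown stationary Gaussian linear system can be predicted almost as well as by its Kalman filter, uniformly over all poles, zeros and noise levels. The minimax risk has two components. The term $d^2/n$ is the cost of extrapolating clustered resonances, and it is already present for autoregressions. The term $d(\log n)/n$ is the cost of locating weak resonances in noise. With one state variable only a time scale can be hidden, and that cost falls to $(\log\log n)/n$.

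The results are statistical. For $d\ge2$ our predictor averages over $(n/d)^{O(d)}$ filters, and we do not know whether the same risk is attainable in time polynomial in both $n$ and $d$. We have not determined the sharp constants, the rates for vector outputs, or a matching upper bound for untruncated squared error.

## Appendix A: Construction of the polynomial (5)

Let $F(\omega)=(m+1)^{-2}\big|\sum_{t=0}^me^{it\omega}\big|^2$. Then $0\le F\le1$, $F(0)=1$ and $\int F=1/(m+1)$. By the Fejér–Riesz theorem, $1-F=|P|^2$ for a real polynomial $P$ of degree at most $m$ with no zeros in the open unit disk. It satisfies $P(1)=0$, $|P|\le1$ on the disk, and $\log P(0)^2=\int\log(1-F)$.

For $2\pi/(m+1)\le|\omega|\le\pi$ we have $F\le1/4$, so $-\log(1-F)\le2F$. For $|\omega|\le2\pi/(m+1)$,

$$
1-F(\omega)=\frac2{(m+1)^2}\sum_{s,t=0}^m\sin^2\frac{(s-t)\omega}2\ge cm^2\omega^2,
$$

as is seen by keeping the terms with $|s-t|\le(m+1)/2$. Both ranges contribute at most $C/m$ to $-\int\log(1-F)$. Thus $H_m=P/P(0)$ satisfies (5). ∎

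## Appendix B: Proof of Lemma 1

By the Cauchy–Binet formula,

$$
\det G(T)=\sum_{\mathbf t}P_{\mathbf t}^2,\qquad P_{\mathbf t}=\det[W_{t_i-j}]_{i,j=1}^d,
$$

where the sum is over $1\le t_1<\dots<t_d\le T$. Each $P_{\mathbf t}$ is a homogeneous polynomial $\sum_{|\alpha|=d}c_\alpha Z^\alpha$ in at most $d^2$ independent standard normal variables. Define $\|P_{\mathbf t}\|_*^2=\sum_\alpha\alpha!\,c_\alpha^2$. Then

$$
\|P_{\mathbf t}\|_*^2\le\mathbb EP_{\mathbf t}^2\le(Cd)^d\|P_{\mathbf t}\|_*^2. \tag{15}
$$

The left side is the squared norm of the projection onto the Hermite polynomials of degree $d$. For the right side, Cauchy–Schwarz gives $P_{\mathbf t}^2\le\|P_{\mathbf t}\|_*^2|Z|^{2d}/d!$, and $\mathbb E|Z|^{2d}\le(d^2+2d)^d$.

If $Z$ is replaced by a standard circular complex Gaussian vector, the second absolute moment of $P_{\mathbf t}$ becomes $\|P_{\mathbf t}\|_*^2$. This replacement preserves the covariance $\int z^{s-t}\,d\nu(z)$, where $\nu$ is the spectral measure of $W$. Associate with a product $\prod_iW_{s_i}$ the symbol $\prod_iz_i^{s_i}$. By the complex Wick formula, the second absolute moment of a linear combination of such products is $d!$ times the squared $L^2(\nu^{\otimes d})$ norm of its symmetrized symbol.

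The symbol of $P_{\mathbf t}$ is $V(z)\prod_iz_i^{t_i}$, where $V(z)=\det[z_i^{-j}]$ is antisymmetric. Its symmetrization is $V(z)\det[z_i^{t_j}]/d!$. A second use of Cauchy–Binet gives

$$
D_T:=\sum_{\mathbf t}\|P_{\mathbf t}\|_*^2=\frac1{d!}\int|V(z)|^2\det K_T(z)\,d\nu^{\otimes d}(z), \tag{16}
$$

where $K_T=\sum_{t=1}^T\mathbf v_t\mathbf v_t^*$ and $\mathbf v_t=(z_1^t,\dots,z_d^t)^\top$. Nondegeneracy implies that $\nu$ has infinite support, so $D_T>0$.

Fix distinct $z_1,\dots,z_d$ on the unit circle and let $N\ge d$. Then

$$
\frac{\det K_{N+1}}{\det K_N}=1+\mathbf v_{N+1}^*K_N^{-1}\mathbf v_{N+1}
=\min\Big\{\sum_{s=0}^N|h_s|^2:\ h_0=1,\ \sum_{s=0}^Nh_s\mathbf v_{N+1-s}=0\Big\}.
$$

The coefficients of $h(x)=\prod_iH_{\lfloor N/d\rfloor}(z_ix)$ are feasible, because $h(1/z_i)=0$ for every $i$. By (5) and Parseval's identity, the ratio is at most $e^{Cd^2/N}$. Multiplying over $T\le N<2T$ and using (16) gives $D_{2T}\le e^{Cd^2}D_T$. By (15),

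$$
\mathbb E\det G(2T)\le e^{Cd^2}\,\mathbb E\det G(T). \tag{17}
$$

It remains to pass to logarithms. Carbery and Wright (2001, Theorem 8) show that a nonzero polynomial $F$ of degree at most $r$ in a standard Gaussian vector of any dimension satisfies

$$
\mathbb P(|F|\le\epsilon\,\mathbb E|F|)\le Cr\epsilon^{1/r}\qquad(\epsilon>0).
$$

Apply this to $F=\det G(T)$ with $r=2d$ and integrate the tail. This proves integrability and gives

$$
\mathbb E\log\det G(T)\ge\log\mathbb E\det G(T)-Cd\log(2d).
$$

Combining this with (17) and Jensen's inequality for $G(2T)$ proves the lemma. ∎

## Appendix C: The upper bound for first-order systems

Let $a(z)=1-\alpha z$ and $b(z)=1-uz$, with $|\alpha|<1$ and $|u|\le1$. Let $n$ be large and $T=\lfloor n/4\rfloor$. For points of $(-1,1)$ write

$$
\xi_v=\operatorname{artanh}v,\qquad\varrho(u,v)=\frac{|u-v|}{1-uv}=\tanh|\xi_u-\xi_v| .
$$

We first locate $u$ to within a logarithmic factor of the precision that prediction requires.

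**Lemma 3.** *From $y_{1:3T}$ one can form $O(\log n)$ estimates in $(-1,1)$ with the following property. If $|u|<1$, then with probability at least $1-1/\log n$ one of them, $\tilde u$, satisfies*

$$
\varrho(u,\tilde u)\,\varrho(u,\alpha)\le C_1\sqrt{\frac{\log n}{n(1-|u|)}}, \tag{18}
$$

*where $C_1\ge1$ is an absolute constant.*

*Proof.* Replacing $y_t$ by $(-1)^ty_t$ reverses the signs of $u$ and $\alpha$. We run the construction on both sequences, and may therefore assume $u\ge0$.

For each power of two $M$ with $6M\le T$, put

$$
\chi(z)=(1-z^2)(1+z+\dots+z^{M-1})^6,\qquad Z_t=\chi(B)y_t.
$$

Let $\Gamma$ be the covariance of $(Z_t,\dots,Z_{t-4})$ and $\hat\Gamma$ its empirical second-moment matrix over $T<t\le2T$. On positive definite matrices use the metric

$$
\operatorname{dist}(\Gamma,\Gamma')=\min\{x\ge0:e^{-x}\Gamma\preceq\Gamma'\preceq e^x\Gamma\}.
$$

From a countable dense set of parameters with $|\tilde u|<1$, choose $(\tilde\alpha,\tilde u,\tilde\sigma)$ whose matrix $\tilde\Gamma$ minimizes the distance to $\hat\Gamma$ up to $1/n$.

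We analyze the $M$ with $1\le M(1-u)<2$. We may assume that $\eta=\sqrt{M(\log n)/n}$ is below a small absolute constant, since otherwise (18) is trivial. In particular, $6M\le T$.

*Concentration.* For a real polynomial $P$ of degree at most four, $P(B)Z_t=h(B)\varepsilon_t$ with $h=\chi P\,(1-uz)/(1-\alpha z)$. Put $N=6M+1$. Then $h_t=h_N\alpha^{t-N}$ for $t\ge N$, and $h(\pm1)=0$. At one of $z=\pm1$ the tail terms $h_tz^t$ all have the same sign. Hence $\sum_{t\ge N}|h_t|\le\sum_{t<N}|h_t|$, and $\|h\|_1\le2\sqrt N\|h\|_2$.

The empirical second moment of $P(B)Z_t$ thus has variance at most

$$
\frac{2\sigma^4}T\int|h|^4\le\frac{8N}T\big(\sigma^2\|h\|_2^2\big)^2 .
$$

By polarization, $\mathbb E\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I\|_F^2\le CM/n$. Markov's inequality and the triangle inequality give $\operatorname{dist}(\Gamma,\tilde\Gamma)\le C\eta$ with probability at least $1-1/\log n$.

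*Identification.* On the unit circle put $x=M^2|1-z|^2$, so that $|1-vz|^2=l_v(x):=(1-v)^2+vx/M^2$. Define

$$
F=\sigma^2l_ul_{\tilde\alpha},\qquad\tilde F=\tilde\sigma^2l_{\tilde u}l_\alpha .
$$

Compare $\Gamma$ and $\tilde\Gamma$ on the polynomials $P=(1-\alpha z)(1-\tilde\alpha z)M^j(1-z)^j$. Writing $z=e^{is/M}$, we obtain

$$
\Big|\int x^j(F-\tilde F)\,w\,ds\Big|\le C\eta\int x^j\tilde F\,w\,ds,\qquad j=0,1,2, \tag{19}
$$

where the integrals are over $|s|\le\pi M$ and

$$
w(s)=M^2\sin^2(s/M)\Big(\frac{\sin(s/2)}{M\sin(s/(2M))}\Big)^{12}.
$$

We have $w\le C\min(s^2,s^{-10})$ and $x\le s^2$, so $\int x^jw\,ds\le C$ for $j\le4$. On $[1/2,1]$ we have $w\ge c$ and $c\le dx/ds\le2$, so the matrix $[\int x^{i+j}w\,ds]_{i,j=0}^2$ is at least $cI$. Consequently (19) implies $\|F-\tilde F\|\le C\eta\|\tilde F\|$, where $\|\cdot\|$ is the sum of the absolute coefficients.

Let $\kappa=M^2(1-u)^2<4$ and consider the linear functional

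$$
\mathcal E(F_0+F_1x+F_2x^2)=u^2F_0-u\kappa F_1+\kappa^2F_2.
$$

Its norm is at most $16$, and

$$
\mathcal E(l_vl_{v'})=(u-v)(1-uv)(u-v')(1-uv').
$$

In particular $\mathcal E(F)=0$, so $|\mathcal E(\tilde F)|\le C\eta\|\tilde F\|$. Since $\|l_v\|\le(1-v)^2+M^{-2}\le5(1-uv)^2$, this is (18). ∎

We now apply Result 3 with filters $g_v(z)=H_T(vz)/(1-vz)$, $|v|<1$. By (5), for every real $\alpha'$,

$$
\operatorname{Var}\big((1-\alpha'B)g_v(B)y_t\big)\le\sigma^2e^{C/n}(1+E_{\alpha'}),\qquad
E_{\alpha'}=\int\Big|\frac{(1-\alpha'z)(1-uz)}{(1-vz)(1-\alpha z)}-1\Big|^2. \tag{20}
$$

*The required precision.* We have $E_\alpha=(u-v)^2/(1-v^2)$. If $|u|\ge1-1/n$, one of the points $v=\pm(1-1/n)$ gives $E_\alpha\le1/n$.

Otherwise $|\xi_u|\le\log n$. Put

$$
\delta=\big\{\varrho(u,\alpha)\sqrt{n(1-|u|)}\big\}^{-1}\in[n^{-1/2},\infty].
$$

Choose $j\ge0$ with $2^{-j}\le\min(\delta,1)<2^{1-j}$, so that $j\le J:=\lceil\log_2(2\sqrt n)\rceil$. Define $v$ by rounding $\xi_u$ toward zero to $2^{-j}\mathbb Z$. Then $|v|\le|u|$ and

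$$
E_\alpha=(1-u^2)\sinh^2(\xi_u-\xi_v).
$$

For $\alpha'=\alpha+v-u$, the function inside the absolute value in (20) is $(v-u)(u-\alpha)z^2/\{(1-vz)(1-\alpha z)\}$. Hence

$$
E_{\alpha'}=E_\alpha\frac{(u-\alpha)^2(1+\alpha v)}{(1-\alpha^2)(1-\alpha v)}\le4E_\alpha\sinh^2(\xi_u-\xi_\alpha).
$$

Since $\min(1,4\sinh^2x)\le5\tanh^2x$,

$$
\min(E_\alpha,E_{\alpha'})\le C(1-|u|)\,4^{-j}\varrho(u,\alpha)^2\le C/n.
$$

In every case we have found a nonrandom $v$ for which the first term of (7) is at most $C/n$.

*The weights.* Let $\mathcal V=\{v:\xi_v\in2^{-J}\mathbb Z,\ |\xi_v|\le\log n\}$, and add $0$ to the estimates of Lemma 3. Let $\hat{\mathcal V}$ consist of those $v\in\mathcal V$ for which

$$
\xi_v\in2^{-j}\mathbb Z,\qquad|\xi_v-\xi_{\tilde u}|\le2^{-j}\log^2n
$$

for some $0\le j\le J$ and some estimate $\tilde u$. Then $|\hat{\mathcal V}|\le C\log^4n$. Let $\pi$ be the equal mixture of the uniform distributions on $\mathcal V$, on $\hat{\mathcal V}$ and on $\{\pm(1-1/n)\}$.

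If $|u|\ge1-1/n$, the chosen $v$ has weight at least $1/6$. Suppose that $|u|<1-1/n$. If $C_1\delta\sqrt{\log n}\le1/2$, then (18) gives $|\xi_{\tilde u}-\xi_u|\le4C_12^{-j}\sqrt{\log n}$. Otherwise $|\xi_u|\le\log n\le4C_12^{-j}\log^{3/2}n$, and the estimate $0$ is accurate enough. For large $n$, the chosen $v$ therefore lies in $\hat{\mathcal V}$ with probability at least $1-1/\log n$, and it always lies in $\mathcal V$. Thus

$$
\mathbb E\log\frac1{\pi(g_v)}\le\log(C\log^4n)+\frac{\log(3|\mathcal V|)}{\log n}\le C\log\log n .
$$

Result 3 gives $R_n(\mathcal L_1)\le C(\log\log n)/n$. ∎

## References

Akaike, H. (1970). Statistical predictor identification. *Annals of the Institute of Statistical Mathematics* 22.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Falahatgar, M., Orlitsky, A., Pichapati, V. and Suresh, A. T. (2016). Learning Markov distributions: Does estimation trump compression? *ISIT*.

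Ghai, U., Lee, H., Singh, K., Zhang, C. and Zhang, Y. (2020). No-regret prediction in marginally stable systems. *COLT*.

Halász, G. (1983). On the first and second main theorem in Turán's theory of power sums. In *Studies in Pure Mathematics*. Birkhäuser.

Han, Y., Jana, S. and Wu, Y. (2021). Optimal prediction of Markov chains with and without spectral gap. *NeurIPS*.

Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics* 25.

Hazan, E., Lee, H., Singh, K., Zhang, C. and Zhang, Y. (2018). Spectral filtering for general linear dynamical systems. arXiv:1802.03981.

Ing, C.-K., Sin, C.-Y. and Yu, S.-H. (2010). Prediction errors in nonstationary autoregressions of infinite order. *Econometric Theory* 26.

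Kós, G. (2008). Two Turán type inequalities. *Acta Mathematica Hungarica* 119.

Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Transactions on Information Theory* 50.

Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv preprint.

Rashidinejad, P., Jiao, J. and Russell, S. (2020). SLIP: Learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Tsiamis, A. and Pappas, G. (2020). Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141.

Wågberg, J., Zachariah, D., Schön, T. B. and Stoica, P. (2017). Prediction performance after learning in Gaussian process regression. *AISTATS*.

Wei, C. Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Annals of Statistics* 15.

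Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.
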